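# 2-Variable Integer Programming with a Single Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that an integer program with two variables, $m$ constraints and coefficients of at most $s$ bits can be solved with $O(m+s)$ arithmetic operations or with $O(m+\log s)M(s)$ bit operations, where $M(s)$ is the cost of multiplying two $s$-bit integers. This implies the theorem of Eisenbrand and Rote, and removes a factor $\log m$ from the second term of each of their bounds. After a standard normalization, the algorithm solves two linear programs, approximates one rational number, and inspects at most 56 lattice lines.

## 1 Introduction

Integer programming in the plane contains two classical tasks. One is to test a point against $m$ constraints, and the other is to compute a greatest common divisor. Eisenbrand and Rote [3] proved that the problem can be solved with $O(m+s\log m)$ arithmetic operations or with $O(m+\log m\log s)M(s)$ bit operations. They named the combined cost of the two classical tasks, $O(m+s)$ and $O(m+\log s)M(s)$ respectively, as the natural goal.

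We reach this goal by an elementary argument. Every optimal solution lies on one of a few parallel lattice lines close to the optimum of the linear relaxation. The direction of these lines can be determined in advance, by one run of the Euclidean algorithm with an explicit stopping point.

**Previous work.** The problem is polynomial in every fixed dimension by Lenstra's theorem [6]. The following table lists the relevant bounds for the plane; see [3] for the earlier history.

| Method | arithmetic complexity | bit complexity |
|---|---|---|
| Feit [4] | $O(m\log m+ms)$ | $O(m\log m+ms)M(s)$ |
| Kanamaru et al. [5] | $O(m\log m+s)$ | $O(m\log m+s)M(s)$ |
| Eisenbrand and Rote [3] | $O(m+s\log m)$ | $O(m+\log m\log s)M(s)$ |
| Eisenbrand and Laue [2] | $O(m+s)$ | $O(m+s)M(s)$ |
| This paper (Theorem 1) | $O(m+s)$ | $O(m+\log s)M(s)$ |

The bit bound in the fourth row is the one implied by the arithmetic bound. We do not know of an earlier proof of the bit bound in the last row. For a randomized extension of the arithmetic bound of [3] to any fixed dimension, see [1].

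The closest works are [3] and [2]. Both rest on the flatness theorem, and both look for a level at which the truncated polygon has a suitable constant lattice width. In [3] the polygon is cut into pieces, the pieces are approximated by triangles, and a parametric shortest vector problem is solved. The number of constraints is reduced by prune-and-search, with a lattice width computation in each round. In [2] the rounds share one precomputed sequence of convergents.

We take two ideas from these papers. The first is to truncate the polygon by the objective function and finish on a constant number of lattice lines. The second is to measure the polygon from a fixed line, so that one continued fraction is relevant at all levels. What we add is that the search for the level is unnecessary. As a result, the proof needs no flatness theorem, no width computations and no case distinction by types of polygons. Apart from the normalization in Section 2, it quotes only two algorithms, both also used in [3]: linear programming in the plane and the fast Euclidean algorithm.

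**Outline of the method.** Suppose that we want a highest integer point of a polygon $P$. We choose a number $N$ such that, at depth about $N$ below its top, $P$ has horizontal extent about $1/N$. The part of $P$ down to this depth, the *cap*, then has roughly constant area. Dirichlet's approximation theorem gives a lattice vector $u$ such that the cap contains a segment from some point $z$ to $z+2u$ and meets only a few lattice lines parallel to $u$.

If the optimum is in the cap, it is on one of these lines. If it is below the cap, it spans a triangle with the segment, and this triangle contains no other integer point. This forces the optimum to be next to the line through the segment, however deep it lies. So the same direction $u$ works in both cases.

**Complexity models.** In the *arithmetic model*, the operations $+,-,\times,/$, comparison and rounding have unit cost. All our numbers will have $O(s)$ bits. In the *bit model*, each of these operations costs $O(M(s))$. We assume as usual that $M(s)/s$ is nondecreasing, that $M(2s)=O(M(s))$, and that $s\ge2$. Rational numbers are stored as fractions that need not be reduced, so no gcd computations are hidden in the arithmetic.

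## 2 Preliminaries

The *size* of an integer is its number of bits, and the size of a fraction or a vector is the largest size of an integer in it. We use Megiddo's result [8]: a linear program with two variables and $m$ constraints of size $s$ can be solved with $O(m)$ arithmetic operations on numbers of size $O(s)$. This includes detecting that it is infeasible or unbounded.

The general problem is $\max\{c^{\mathrm T}x \mid Ax\le d,\ x\in\mathbb Z^2\}$ with integral data of size at most $s$. We bring it into the customary form as follows.

Let $H\ge1$ bound the absolute values of the data. By [10, Theorem 17.1], a feasible program has a feasible point whose entries are at most $3\Delta$ in absolute value, and such an optimal point if the optimum is finite. Here $\Delta\le 6H^3$ is the largest absolute value of a subdeterminant of $(A\ d)$. Moreover, a feasible program is unbounded exactly if its linear relaxation is unbounded [10, Section 16.2], which one linear program decides. We may therefore add the constraints $|x_1|,|x_2|\le18H^3$.

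If $c=0$, we replace it by $(0,1)^{\mathrm T}$. Otherwise we compute $g=\gcd(c_1,c_2)=c_1y_1+c_2y_2$ and change variables by the unimodular matrix with columns $(c_2/g,-c_1/g)$ and $(y_1,y_2)$. The objective becomes $gx_2$, and the sizes remain $O(s)$. We are left with the following problem.

**Problem 1 (2IP).** Given a bounded polyhedron $P=\{x\in\mathbb R^2\mid Ax\le d\}$ with integral $A$ and $d$, find a point of $P\cap\mathbb Z^2$ with largest $x_2$, or report that $P\cap\mathbb Z^2$ is empty.

### 2.1 The GCD and Dirichlet's Theorem

Let $\alpha=e/f$ with integers $e$ and $f\ge1$ of size $O(s)$. The Euclidean algorithm starts with
$$r_0=f,\qquad r_1=e\bmod f,\qquad u_0=(1,0),\qquad u_1=(\lfloor\alpha\rfloor,1).$$
As long as $r_k>0$, it sets
$$\lambda_k=\lfloor r_{k-1}/r_k\rfloor,\qquad r_{k+1}=r_{k-1}-\lambda_kr_k,\qquad u_{k+1}=u_{k-1}+\lambda_ku_k .$$
Write $u_k=(p_k,q_k)$. By induction, for $k\ge1$ we have $0\le q_{k-1}\le q_k$ and
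$$p_k-\alpha q_k=(-1)^k\,\frac{r_k}{f},\qquad q_kr_{k-1}+q_{k-1}r_k=f,\qquad \det(u_k,u_{k-1})=(-1)^k. \tag{1}$$

The algorithm takes $O(s)$ arithmetic operations. Given an integer threshold $0\le K<f$, the vectors $u_{k-1},u_k$ for the first index $k$ with $r_k\le K$ can also be computed with $O(M(s)\log s)$ bit operations. This is the *half-gcd* form of Schönhage's algorithm [9]; see also [7, 11]. The extended gcd used above is the case $K=0$.

The next lemma is the classical constructive form of Dirichlet's theorem.

**Lemma 1.** *Given rational numbers $\alpha$ and $N>0$ of size $O(s)$, one can compute vectors $u=(p,q)$ and $u'$ in $\mathbb Z^2$, of size $O(s)$, with*
$$\det(u,u')=1,\qquad |q|\le N,\qquad |p-\alpha q|\le 1/N .$$
*This takes $O(s)$ arithmetic operations or $O(M(s)\log s)$ bit operations.*

*Proof.* If $N\le1$, take $u=(1,0)$ and $u'=(0,1)$. Otherwise let $k\ge1$ be the first index with $r_k\le f/N$, and take $u=u_k$ and $u'=(-1)^ku_{k-1}$. By (1), the determinant is $1$, $|p_k-\alpha q_k|\le1/N$, and $q_k\le f/r_{k-1}<N$. The size bound follows from $q_{k-1}\le q_k$ and $|p_j|\le|\alpha|q_j+1$. $\square$

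### 2.2 Lattice Lines

Let $u,u'\in\mathbb Z^2$ with $\det(u,u')=1$. Such a vector $u$ is called *primitive*. The *lattice lines* parallel to $u$ are the lines $\{x\mid\det(u,x)=k\}$ with $k\in\mathbb Z$. The integer points on the $k$-th line are $ku'+ju$ with $j\in\mathbb Z$. Hence any segment from $y$ to $y+\mu u$ on a lattice line, with $\mu\ge1$, contains an integer point.

The following observation is all that we need about sets without integer points. Arguments of this kind are folklore.

**Lemma 2.** *Let $u$ be primitive, $x\in\mathbb Z^2$ and $z\in\mathbb R^2$. If the triangle with vertices $x$, $z$, $z+2u$ contains no integer point other than $x$, then $|\det(u,x-z)|<1$.*

*Proof.* Suppose that $h=|\det(u,x-z)|\ge1$, and let $\lambda=\lfloor h\rfloor/h$. Then $1/2<\lambda\le1$. The triangle contains the segment from $y=x+\lambda(z-x)$ to $y+2\lambda u$. Since $\det(u,y-x)=\pm\lfloor h\rfloor$ is a nonzero integer, this segment lies on a lattice line that misses $x$. Since $2\lambda>1$, it contains an integer point, a contradiction. $\square$

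## 3 Locating the Optimum

Let $P$ be nonempty and bounded. Let $v$ be a highest and $w$ a lowest point of $P$. In this section we assume that $T=v_2-w_2$ is positive, and we set $\alpha=(v_1-w_1)/T$.

We describe a point by its *depth* $t$ below $v$ and its horizontal *offset* $\xi$ from the line through $v$ and $w$, writing
$$[\xi,t]=v+(\xi-\alpha t,\,-t).$$
Thus $v=[0,0]$ and $w=[0,T]$. For a vector $u=(p,q)$ and $\varepsilon=p-\alpha q$ we have
$$[\xi,t]+u=[\xi+\varepsilon,\ t-q],\qquad \det\bigl(u,\,[\xi,t]-v\bigr)=-(\varepsilon t+q\xi). \tag{2}$$

All points of $P$ have $0\le t\le T$. A constraint that does not involve $x_1$ holds in this whole range, because it holds at $v$ and $w$. Each other constraint can be solved for $\xi$. So $P$ is given by
$$0\le t\le T,\qquad \xi\le a_i+b_it\quad(i\in R),\qquad -\xi\le a_i+b_it\quad(i\in L).$$
The index sets $R$ and $L$ of the right and left constraints are nonempty, since $P$ is bounded. The segment $vw$ lies in $P$, and therefore
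$$a_i+b_it\ge0\qquad\text{for all } i\in R\cup L \text{ and } 0\le t\le T. \tag{3}$$
In particular $a_i\ge0$.

### 3.1 Choosing the Scale

Define
$$\omega_i=\max\{(a_i/4)^2,\ b_i\},\qquad \omega=\max\Bigl\{\min_{i\in R}\omega_i,\ \ \min_{i\in L}\omega_i,\ \ (4/T)^2\Bigr\}. \tag{4}$$
Let $N$ be the power of two, possibly with negative exponent, for which
$$1\le N^2\omega<4. \tag{5}$$
The next lemma says that the cap of depth $4N$ is narrow, but not too narrow unless it is all of $P$.

**Lemma 3.**

(a) *Every point $[\xi,t]\in P$ with $t\le4N$ satisfies $|\xi|<24/N$.*

(b) *If $T>4N$, then $P$ contains $[2/N,\,2N]$ or $[-2/N,\,2N]$.*

*Proof.* (a) Each of $R$ and $L$ contains an index $i$ with $\omega_i\le\omega<4/N^2$. For such an index, $a_i<8/N$ and $b_i<4/N^2$. Hence $a_i+b_it<24/N$ for $0\le t\le4N$.

(b) Here $(4/T)^2<1/N^2\le\omega$, so $\omega$ is one of the two minima in (4). By symmetry, assume that it is the minimum over $R$. Then every $i\in R$ has $b_i\ge1/N^2$ or $a_i\ge4/N$. In the first case $a_i+2Nb_i\ge2/N$, because $a_i\ge0$. In the second case, (3) with $t=4N$ gives
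$$a_i+2Nb_i=\tfrac12a_i+\tfrac12(a_i+4Nb_i)\ge 2/N .$$
So $[2/N,\,2N]$ satisfies the right constraints. It satisfies the left constraints by (3). $\square$

### 3.2 A Strip That Contains the Optimum

**Proposition 1.** *Let $N$ be given by (4) and (5), and let $u=(p,q)$ be a primitive vector with $|q|\le N$ and $|p-\alpha q|\le1/N$. Then every optimal solution $x^*$ of 2IP satisfies*
$$|\det(u,\,x^*-v)|<28 .$$

*Proof.* Write $x^*=[\xi^*,t^*]$ and $\varepsilon=p-\alpha q$. If $t^*\le4N$, then (2) and Lemma 3(a) give
$$|\det(u,x^*-v)|\le|\varepsilon|\,t^*+|q|\,|\xi^*|<4+24 .$$

Now let $t^*>4N$. Then $T>4N$, so $P$ contains a point $y=[\pm2/N,\,2N]$ by Lemma 3(b). Replacing $u$ by $-u$ if necessary, we may assume that $\varepsilon$ is zero or has the same sign as the offset of $y$. Consider the points
$$z=[0,\ 2N+2q]\qquad\text{and}\qquad z+2u=[2\varepsilon,\ 2N].$$
The first lies on the segment $vw$, because $0\le2N+2q\le4N$. The second lies between $[0,2N]$ and $y$. So both belong to $P$, and both have depth at most $4N<t^*$.

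The triangle with vertices $x^*$, $z$, $z+2u$ therefore lies in $P$, and all its points except $x^*$ are strictly higher than $x^*$. By optimality, none of these points is integral. Lemma 2 and (2) now give
$$|\det(u,x^*-v)|\le|\det(u,x^*-z)|+|\det(u,z-v)|<1+|\varepsilon|\cdot4N\le5. \qquad\square$$

## 4 Solving the Integer Program

The algorithm for 2IP has four steps.

1. Compute $v$ and $w$ by linear programming, and stop if $P$ is empty. If $T=0$, set $u=(1,0)$ and $u'=(0,1)$ and go to Step 4.
2. Compute $\alpha$, the numbers $a_i$ and $b_i$, and then $\omega$ and $N$ from (4) and (5).
3. Compute $u$ and $u'$ from $\alpha$ and $N$ by Lemma 1.
4. For each integer $k$ with $|k-\det(u,v)|<28$, find a highest point of $P$ of the form $ku'+ju$ with $j\in\mathbb Z$, if there is one. Return a highest point among those found, or report that there is none.

**Theorem 1.** *An integer program with two variables and $m$ constraints, whose data are integers of size at most $s$, can be solved deterministically with $O(m+s)$ arithmetic operations on numbers of size $O(s)$, or with $O(m+\log s)M(s)$ bit operations.*

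*Proof.* The reduction to 2IP in Section 2 costs one linear program, one extended gcd computation and $O(m)$ further operations. This is within the stated bounds.

If $P$ contains an integer point, then an optimal one exists, since $P$ is bounded. For $T>0$ it lies on one of the lines of Step 4 by Proposition 1. For $T=0$ the same holds, because $\det(u,x-v)=0$ for all $x\in P$. Step 4 returns only integer points of $P$, so the algorithm is correct.

Step 1 takes $O(m)$ arithmetic operations and yields points of size $O(s)$.

In Step 2, each of $\alpha$, $a_i$, $b_i$, $\omega_i$ and $(4/T)^2$ is given by a formula of constant length in $v$, $w$ and at most one constraint. Hence $\omega$ has size $O(s)$ and is found with $O(m)$ operations. It follows that $|\log_2N|=O(s)$. In the arithmetic model, we find $N$ by doubling or halving $O(s)$ times, starting from $1$. In the bit model, the lengths of the numerator and denominator of $\omega$ determine $\log_2N$ up to an additive constant, and $O(1)$ comparisons then fix it.

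Step 3 takes $O(s)$ arithmetic operations or $O(M(s)\log s)$ bit operations by Lemma 1.

Step 4 considers at most 56 values of $k$. For each of them, the system $j\,Au\le d-k\,Au'$ restricts $j$ to a bounded, possibly empty interval, which is found with $O(m)$ operations. We round its endpoints inwards. If an integer remains, one of the two rounded endpoints is optimal on this line, because the objective is linear in $j$.

All numbers have size $O(s)$, so each of the $O(m)$ remaining arithmetic operations costs $O(M(s))$ bit operations. Adding up gives both bounds. $\square$

In particular, we obtain the main theorem of Eisenbrand and Rote [3, Theorem 4], where $\log m$ is to be read as at least $1$.

**Corollary 1.** *An integer program with two variables, $m$ constraints and integral data of size at most $s$ can be solved with $O(m+s\log m)$ arithmetic operations or with $O(m+\log m\log s)M(s)$ bit operations.* $\square$

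## References

1. F. Eisenbrand. Fast integer programming in fixed dimension. In *Algorithms – ESA 2003*, LNCS 2832, pages 196–207. Springer, 2003.
2. F. Eisenbrand and S. Laue. A linear algorithm for integer programming in the plane. *Mathematical Programming*, 102(2):249–259, 2005.
3. F. Eisenbrand and G. Rote. Fast 2-variable integer programming. In *IPCO 2001*, LNCS 2081, pages 78–89. Springer, 2001.
4. S. D. Feit. A fast algorithm for the two-variable integer programming problem. *Journal of the ACM*, 31(1):99–113, 1984.
5. N. Kanamaru, T. Nishizeki, and T. Asano. Efficient enumeration of grid points in a convex polygon and its application to integer programming. *International Journal of Computational Geometry and Applications*, 4(1):69–85, 1994.
6. H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.
7. D. Lichtblau. Half-GCD and fast rational recovery. In *Proceedings of ISSAC 2005*. ACM Press, 2005.
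8. N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 12:759–776, 1983.
9. A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1:139–144, 1971.
10. A. Schrijver. *Theory of Linear and Integer Programming.* John Wiley, 1986.
11. X. Wang and V. Y. Pan. Acceleration of Euclidean algorithm and rational number reconstruction. *SIAM Journal on Computing*, 32(2):548–556, 2003.
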